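\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{define}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lip}{\mathcal{L}}

\title{Sequential Persuasion Using Few Trials of Repeatable Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sender who is limited to a menu of signaling schemes can often gain by running them in sequence. The best sequence may be arbitrarily long, and may change the scheme after every outcome. We study menus whose schemes can be repeated independently at every belief, and call a run of one scheme up to a stopping time a \emph{trial}. Suppose that there are $d$ world states and that the sender's utility is $L$-Lipschitz in the receiver's belief. We prove that $n$ trials come within $O(L\sqrt{d/n})$ of the supremum over all sequential persuasions. The constant is absolute. The menu may be infinite, need not be closed, and may contain arbitrarily weak schemes. The bound is tight in the worst case, up to an absolute constant, for all $n\ge d\ge 2$.

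The same tools give two further results. For fixed $d$, finite rational menus and Lipschitz utilities, there is an additive fully polynomial approximation scheme that returns both the value and a near-optimal design. We also characterize, by a local condition at one prior, the menus whose supremum equals the unconstrained persuasion value for every continuous utility. The garblings of finitely many schemes have this property exactly when one of the schemes has rank $d$.
\end{abstract}

\section{Introduction}

In the Bayesian persuasion model of \citet{KG}, a sender may choose any experiment about an unknown state, and her optimal utility is the concave closure of her utility as a function of the receiver's belief. A laboratory or a drug sponsor has much less freedom. It has a menu of tests, and decides which to run, in which order, and when to stop. Such restrictions are among the open issues discussed by \citet{KKZ}.

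\citet{NST} propose a general model of this situation. They show that the supremum $v_\infty$ of the sender's expected utility is the least function that dominates her utility and that no feasible experiment increases in expectation. This description gives no bound on the complexity of a good design, and no algorithm. Their quantitative results assume either a uniform termination rate, or that every nontrivial experiment removes a fixed amount of entropy. The second assumption fails as soon as one informative test can be used at every belief, since a belief near a vertex has almost no entropy to remove.

We study the case in which every test on the menu can be repeated, with conditionally independent outcomes, at every belief. The state space has a finite size $d$, and nothing else is assumed about the menu. We ask three questions:
\begin{itemize}
\item How often must the sender change her test in order to be nearly optimal?
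\item Can her value and a nearly optimal design be computed efficiently?
\item Which menus are as good as having no restriction?
\end{itemize}

The number of experiments cannot be bounded uniformly over menus, because a weak test must be repeated many times. We count \emph{trials} instead. A trial repeats one test up to a stopping time, as in classical sequential analysis. For $L$-Lipschitz utilities, Theorems \ref{thm-upper} and \ref{thm-lower} show that the worst-case loss from using only $n$ trials is
\[
\Theta\big(L\min\{1,\sqrt{d/n}\}\big)\qquad\text{for all } d\ge2,\ n\ge1,
\]
with absolute constants. So for $\epsilon\le L$, a sequence of $O(dL^2/\epsilon^2)$ trials is within $\epsilon$ of optimal, whatever the menu and the prior.

This reduces sequential persuasion to polynomially many optimal stopping problems. Theorem \ref{thm-alg} uses the reduction to give an additive fully polynomial approximation scheme for fixed $d$, finite rational menus and Lipschitz utilities. It applies even when the tests are exponentially weak in their bit length. Both upper bounds extend to a receiver with finitely many actions who accepts approximately optimal recommendations. Finally, Theorem \ref{thm-complete} answers the third question for continuous utilities. The sender loses nothing in any such problem if and only if her menu approximates an infinitesimal movement of the belief in every direction.

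\section{Related works}

Persuasion by stopping a public stream of evidence is studied by \citet{BC} and \citet{HO}. With two states, stopping a Brownian signal can generate any Bayes plausible distribution of posteriors \citep{MS}. Building large experiments from infinitesimal ones is also central to \citet{BZ}, and the sufficiency part of Theorem \ref{thm-complete} is in this spirit. \citet{BE} consider one choice from a restricted set of experiments, with or without garbling, and \citet{SSS} consider multi-phase trials with a binary state. More recently, \citet{JWX} give guarantees for product experiments. \citet{LL} compare experiments under sequential sampling when the final record may be garbled, whereas in our model every outcome is public. The description of $v_\infty$ by \citet{NST}, on which we build, is a form of the fundamental theorem of gambling \citep{DS}.

A related question concerns the number of rounds in a conversation, where each of two parties may send any signal about its own input. \citet{BS} approximate information complexity with $(N/\epsilon)^{O(N)}$ alternations, where $N$ is the number of input pairs. They use the fact that signals commute, and they eliminate inputs whose probability becomes small. We use both ideas. \citet{PSSZ} compute optimal conversations of a given length for binary types. In a conversation, a party can merge or split its signals at will, which is not possible with a general menu.

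Our method is closest to error estimates in stochastic control. \citet{Kry00} developed the mollification of value functions for this purpose. \citet[Theorem 2.3]{BJ} use it, with an argument they credit to P.-L.~Lions, to show that a switching cost $c$ changes the value of a controlled diffusion by $O(c^{1/3})$. The step in Lemma \ref{lem-stable} that compares the mollifications of two nearby functions is theirs. Their constant depends on the time horizon and on bounds for the coefficients. Here there is no horizon, tests make jumps of any size, and beliefs approach the boundary of the simplex. We handle this by smoothing each state at its own scale, which gives the sharp dependence on $d$. We also bound the number of trials on every path, and prove a matching lower bound. For diffusion controls that change only on a deterministic grid of $n$ times, \citet{JPR} obtain the rate $n^{-1/4}$.

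\section{Preliminary}

The set $\Omega$ of world states has size $d\ge2$. The set of beliefs is $\Delta(\Omega)$, and $\mu$ is the common prior. We write $|x|$ for the $\ell_1$ norm, $\|x\|$ for the Euclidean norm, and $x\circ y$ for the coordinatewise product.

\subsection{Feasible experiments}

A \emph{test} is a signaling scheme with finitely many signals. We write it as $\pi=(\pi_s)_s$, where $\pi_s(\omega)$ is the probability of signal $s$ in state $\omega$. At belief $p$, signal $s$ has probability $\lambda_s=\langle\pi_s,p\rangle$. If $\lambda_s>0$, it leads to the posterior $p_s=\pi_s\circ p/\lambda_s$.

A \emph{menu} is any nonempty set $\Pi$ of tests. Every test in $\Pi$ may be used at every belief, any number of times. Outcomes are public, and are independent conditional on the state. This is the case of the model of \citet{NST} in which the feasible experiments are generated by a set of signaling schemes.

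\subsection{Sequential persuasions and trials}

A \emph{sequential persuasion} is a finite tree. Each internal node is labeled by a test in $\Pi$, and has one child for each signal. The sender receives $v(p)$ if the belief at the leaf is $p$, where $v:\Delta(\Omega)\to\mathbb{R}$ is bounded. Let $v_\infty(\mu)$ be the supremum of her expected utility. Infinite trees that terminate almost surely have the same supremum, by truncation.

\begin{define}
A trial is a maximal run of consecutive nodes with the same test along a path of the tree. We let $w_n(\mu)$ be the supremum of the expected utility over sequential persuasions with at most $n$ trials on every path. In particular, $w_0=v$.
\end{define}

\subsection{Actions and utilities}\label{sec-utility}

We call $v$ \emph{$L$-Lipschitz} if $|v(p)-v(p')|\le L|p-p'|$ for all beliefs $p,p'$.

A receiver with finitely many actions usually induces a discontinuous $v$. Our bounds apply to this case with the usual relaxation of obedience. Let $U_a,V_a\in[0,1]^\Omega$ be the receiver's and the sender's utilities from action $a$. For $\gamma\in(0,1]$, put
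\[
\tilde v(p)\coloneqq\max_a\Big\{\langle V_a,p\rangle-\gamma^{-1}\big(\max_{a'}\langle U_{a'},p\rangle-\langle U_a,p\rangle\big)\Big\}.
\]
This function is $3/\gamma$-Lipschitz, and $\tilde v\ge v\ge0$. A maximizing action therefore costs the receiver at most $\gamma$, and gives the sender at least $\tilde v(p)$. So an $\epsilon$-optimal design for $\tilde v$ makes $\gamma$-optimal recommendations and, if they are followed, earns at least $v_\infty(\mu)-\epsilon$.

We extend every function $g$ of beliefs to $\mathbb{R}_{\ge0}^\Omega$ by $g(x)=|x|\,g(x/|x|)$ and $g(0)=0$. The expectation of $g$ after one use of $\pi$ is then
\[
P_\pi g(x)\coloneqq\sum_s g(\pi_s\circ x).
\]
We call $g$ \emph{$\pi$-superharmonic} if $P_\pi g\le g$, and \emph{superharmonic} if this holds for every $\pi\in\Pi$. Linear functions satisfy $P_\pi g=g$. If $\pi_\xi$ is the product of the vectors $\pi_s$ along the path to a node $\xi$, then a tree with terminal utility $g$ has expected utility $\sum_\xi g(\pi_\xi\circ\mu)$, summed over its leaves. Let $R_\pi g(\mu)$ be the supremum of this sum over trees that use only $\pi$, including the tree that stops at once.

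Let $\Lip$ be the set of functions whose extensions satisfy $|g(x)-g(y)|\le|x-y|$. Such functions have $|g(x)|\le|x|$. If $v$ is $L$-Lipschitz, subtracting any number within $L$ of one of its values gives $|v|\le3L$ on beliefs. Since $|x|\cdot\big|x/|x|-y/|y|\big|\le2|x-y|$, we then have $v/(5L)\in\Lip$. In proofs of upper bounds we may therefore assume $v\in\Lip$.

\begin{lemma}\label{lem-basic}
Let $g,v\in\Lip$.
\begin{enumerate}
\item The functions $R_\pi g$, $w_n$ and $v_\infty$ belong to $\Lip$.
\item The map $g\mapsto R_\pi g$ is convex, and $R_\pi g=\max\{g,P_\pi R_\pi g\}$.
\item $w_{n+1}=\sup_{\pi\in\Pi}R_\pi w_n$.
\item $v_\infty$ is the least superharmonic function that dominates $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
The vectors $\pi_\xi$ at the leaves sum to the all-ones vector, so $\sum_\xi|\pi_\xi\circ(x-y)|=|x-y|$. Hence the utility of each tree is in $\Lip$, and so is any supremum of such utilities. The utility of a tree is linear in $g$, which gives convexity. The two recursions follow by cutting a tree after its first experiment and after its first trial, respectively. Part 4 is Theorem 1 of \citet{NST}. Indeed, concatenating trees shows that $v_\infty$ is superharmonic, and induction on the depth shows that a superharmonic majorant of $v$ bounds the utility of every tree.
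\end{proof}

\subsection{Discussion}

No uniform bound on the number of trials survives if either of our two assumptions is dropped. In both examples, $\Omega=\{0,1\}$ and $t$ is the probability of state 1.

\subsubsection{Availability at every belief}
Let $N$ be even, $\mu=1/2$ and $v(t)=|2t-1|$. For each $t\in\{1/N,\ldots,1-1/N\}$, allow the test that splits $t$ into $t\pm1/N$, but allow it only at $t$. Then $v_\infty(\mu)=1$. Every trial consists of one step, so $w_n(\mu)\le2\sqrt n/N$.

\subsubsection{Regularity of the utility}
Let $\mu=1/3$, and let $v$ equal 1 at $t=1/2$ and 0 elsewhere. Take positive numbers $\theta_1,\ldots,\theta_N$ that are linearly independent over $\mathbb{Q}$ and sum to $\log2$. Test $i$ is passed surely in state 1, and with probability $e^{-\theta_i}$ in state 0. The belief equals $1/2$ only after each test has been passed exactly once. Thus $v_\infty(\mu)=2/3$ and $w_{N-1}(\mu)=0$.

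\section{Utility supremum of few trials}

\begin{theorem}\label{thm-upper}
There is an absolute constant $C$ such that, for every menu on $d$ states, every $L$-Lipschitz $v$, every prior $\mu$ and every $n\ge1$,
\[
v_\infty(\mu)-w_n(\mu)\le CL\min\{1,\sqrt{d/n}\}.
\]
\end{theorem}

By Lemma \ref{lem-basic}, it is enough to find a superharmonic majorant of $v$ that is not much larger than $w_n$. We will show that if no single trial improves a function by much, then that function is close to a superharmonic one.

\subsection{Smoothing by random reweighting}

For any $z\in\mathbb{R}^\Omega_{\ge0}$, replacing $g(x)$ by $g(z\circ x)$ commutes with every $P_\pi$. This is where availability at every belief is used. We smooth a function by taking $z$ random.

Let $\kappa(t)=\frac{35}{32}(1-t^2)_+^3$, which is a twice continuously differentiable probability density. Let $\sigma\in((0,\frac12]\cup\{1\})^\Omega$. If $\sigma_\omega\le\frac12$, put $Z_\omega=1+\sigma_\omega t_\omega$, where the $t_\omega$ are independent with density $\kappa$. If $\sigma_\omega=1$, put $Z_\omega=0$, which deletes the state. In both cases $|Z_\omega-1|\le\sigma_\omega$ and $\E Z_\omega\le1$. Define
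\[
K_\sigma g(x)\coloneqq\E\,g(Z\circ x).
\]
The operator $K_\sigma$ is monotone and commutes with $P_\pi$, so it preserves $\pi$-superharmonicity. Also,
\begin{equation}\label{eq-close}
|K_\sigma g(x)-g(x)|\le\sum_\omega\sigma_\omega x_\omega\qquad\text{for } g\in\Lip.
\end{equation}

Given a test $\pi$ and a belief $p$, let $h_s(\omega)=\pi_s(\omega)/\lambda_s-1$ if $p_\omega>0$, and let $h_s(\omega)=0$ otherwise. Signals with $\lambda_s=0$ are omitted. Then $p_s=(1+h_s)\circ p$ and $\sum_s\lambda_sh_s=0$. We measure how much $\pi$ moves the probability of $\omega$ by
\[
J_\omega(\pi,p)\coloneqq\sum_s\lambda_s\min\{h_s(\omega)^2,|h_s(\omega)|\}.
\]
The next lemma bounds the effect of a test on a smoothed function in proportion to this movement, however weak the test is. Its proof is in Appendix \ref{app-step}.

\begin{lemma}\label{lem-step}
There is an absolute integer constant $C_0$ such that, if $f$ is continuous and $|f(x)|\le c|x|$ for all $x$, then for every $\sigma$, every test $\pi$ and every belief $p$,
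\[
|P_\pi K_\sigma f(p)-K_\sigma f(p)|\le C_0\,c\sum_{\omega:\,\sigma_\omega\le1/2}\frac{J_\omega(\pi,p)}{\sigma_\omega^2}.
\]
\end{lemma}

\subsection{From approximate to exact certificates}

A state of small probability can be smoothed heavily at little cost. We let a minimization choose the scale of each state at each belief.

\begin{lemma}\label{lem-stable}
Let $u\in\Lip$ and $c>0$, and suppose that $R_\pi u(p)\le u(p)+c$ for every $\pi\in\Pi$ and every belief $p$. Then there is a superharmonic $G$ with
\[
u(p)\le G(p)\le u(p)+C_1(cd)^{1/3}\qquad\text{for every belief } p,
\]
where $C_1=10+100C_0$.
\end{lemma}
\begin{proof}
If $cd\ge1$, take $G(x)=|x|$. Assume $cd<1$. For $\sigma\in\{1,\frac12,\frac14,\ldots\}^\Omega$, define
\[
W_\sigma(x)\coloneqq K_\sigma u(x)+\sum_\omega\Big(\sigma_\omega x_\omega+\frac{c|x|}{\sigma_\omega^2}\Big),
\qquad W(x)\coloneqq\min_\sigma W_\sigma(x).
\]
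The minimum is attained, because for $x\ne0$ the last term diverges as any $\sigma_\omega\to0$.

\emph{The function $W$ is close to $u$.} By \eqref{eq-close}, $W\ge u$. At a belief $p$, let $\sigma_\omega$ be the largest available scale with $\sigma_\omega^3p_\omega\le c$. Then $\sigma_\omega p_\omega\le c^{1/3}p_\omega^{2/3}$ and $c/\sigma_\omega^2\le c+4c^{1/3}p_\omega^{2/3}$. Put $\Phi(p)\coloneqq\sum_\omega p_\omega^{2/3}$, which is at most $d^{1/3}$. Using \eqref{eq-close} again,
\[
W(p)-u(p)\le6c^{1/3}\Phi(p)+cd\le10(cd)^{1/3}.
\]

\emph{Minimizing scales are not too small.} Now let $\sigma$ attain the minimum at $p$, and suppose $\sigma_\omega\le\frac12$. Doubling $\sigma_\omega$ changes $Z_\omega$ by at most $3\sigma_\omega$, so it changes $K_\sigma u(p)$ by at most $3\sigma_\omega p_\omega$. It changes the remaining terms by $\sigma_\omega p_\omega-3c/(4\sigma_\omega^2)$. Minimality gives $3c/(4\sigma_\omega^2)\le4\sigma_\omega p_\omega$, and hence
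\begin{equation}\label{eq-scale}
c/\sigma_\omega^2\le c^{1/3}(16p_\omega/3)^{2/3}\le4c^{1/3}p_\omega^{2/3}.
\end{equation}

\emph{The function $W$ is almost superharmonic.} Keep this $\sigma$, and fix $\pi\in\Pi$. Write $u=R_\pi u+f$, so that $|f(x)|\le c|x|$. The function $K_\sigma R_\pi u$ is $\pi$-superharmonic, and $W_\sigma-K_\sigma u$ is linear. Moreover, $W\le W_\sigma$ with equality at $p$. Lemma \ref{lem-step} and \eqref{eq-scale} therefore give
\begin{equation}\label{eq-gain}
P_\pi W(p)-W(p)\le P_\pi K_\sigma f(p)-K_\sigma f(p)\le4C_0c^{1/3}\sum_\omega p_\omega^{2/3}J_\omega(\pi,p).
\end{equation}

\emph{Correction.} Let $\chi(t)=1+\frac23t-(1+t)^{2/3}$. We have $\chi(0)=\chi'(0)=0$, and $\chi''\ge\frac2{25}$ on $(-1,1]$. By convexity, $\chi(t)\ge\min\{t^2,|t|\}/25$ for all $t\ge-1$. As $\sum_s\lambda_sh_s=0$,
\[
\Phi(p)-P_\pi\Phi(p)=\sum_\omega p_\omega^{2/3}\sum_s\lambda_s\chi(h_s(\omega))\ge\frac1{25}\sum_\omega p_\omega^{2/3}J_\omega(\pi,p).
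\]
Together with \eqref{eq-gain}, this shows that $G\coloneqq W+100C_0c^{1/3}\Phi$ is superharmonic. It satisfies the stated bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-upper}]
Assume $v\in\Lip$, and let $e_n$ be the supremum of $v_\infty-w_n$ over beliefs. The sequence $e_n$ is non-increasing and at most 2. Consider the average
\[
u\coloneqq\frac1n\sum_{j=n}^{2n-1}w_j.
\]
It lies in $\Lip$, and $v\le u\le w_{2n}$. By Lemma \ref{lem-basic}, at every belief,
\[
R_\pi u\le\frac1n\sum_{j=n}^{2n-1}w_{j+1}=u+\frac{w_{2n}-w_n}{n}\le u+\frac{e_n}{n}.
\]
If $e_n>0$, apply Lemma \ref{lem-stable} with $c=e_n/n$. The resulting $G$ dominates $v_\infty$, so
\[
e_{2n}\le C_1(de_n/n)^{1/3}.
\]
This also holds if $e_n=0$. In terms of $a_n=e_n\sqrt{n/d}$, it reads $a_{2n}\le\sqrt2\,C_1a_n^{1/3}$. Put $A=(\sqrt2\,C_1)^{3/2}$. Since $a_1\le2\le A$, induction gives $a_n\le A$ whenever $n$ is a power of two. By monotonicity, $e_n\le A\sqrt{2d/n}$ for every $n$.
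\end{proof}

The theorem has a form that does not mention utilities.

\begin{coro}
For every menu, prior, sequential persuasion $S$ and $n\ge1$, some public lottery over sequential persuasions with at most $n$ trials has a distribution of posteriors within $2C\sqrt{d/n}$ of that of $S$, in the Wasserstein distance induced by $\ell_1$.
\end{coro}
\begin{proof}
By Kantorovich duality, the distance is the largest difference in expected utility over 1-Lipschitz functions $v$ with $v(\mu)=0$. These functions form a compact convex set, and the difference is bilinear in $v$ and the lottery. The minimax theorem lets us choose the lottery after $v$, and then Theorem \ref{thm-upper} applies.
\end{proof}

\subsection{A tight example}

\begin{theorem}\label{thm-lower}
There is an absolute constant $c_0>0$ such that, for every $d\ge2$ and $n\ge1$, there are a finite menu of three-signal tests, a prior $\mu$ and a 1-Lipschitz $v$ with
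\[
v_\infty(\mu)-w_n(\mu)\ge c_0\min\{1,\sqrt{d/n}\}.
\]
\end{theorem}

Each test in the example usually moves the belief a little, and occasionally makes a large jump. The jump lands on a target only if the test is tuned to the current belief. To keep the landing error below $r$, the sender must retune about $1/r^2$ times. We combine $d-1$ copies of this problem.

\begin{proof}[Proof of Theorem \ref{thm-lower}]
Let $k=d-1$ and $\Omega=\{0,1,\ldots,k\}$, with $\mu_0=\frac12$ and $\mu_j=\frac1{2k}$ for $j\ge1$. Describe a belief by the ratios $X_j=kp_j/p_0$, which start at 1. Set
\[
r=\tfrac1{100}\min\{1,\sqrt{k/n}\},\qquad\epsilon=r/8400,\qquad I=(0.9,\,1.1),
\]
and choose $\eta\le r/100$ such that $1/(10\eta)$ is a positive integer.

\emph{The instance.} There is a test $(j,y)$ for each $1\le j\le k$ and each $y\in I\cap\eta\mathbb{Z}$. In every state other than $j$, its signals have probabilities
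\[
\eta^2,\qquad\tfrac12\big(1-\eta^2-\eta(3-y)\big),\qquad\tfrac12\big(1-\eta^2+\eta(3-y)\big).
\]
In state $j$ these are multiplied by $3/y$, $1+\eta/y$ and $1-\eta/y$, respectively, and they still sum to 1. A signal multiplies $X_j$ by the corresponding factor, and leaves the other ratios unchanged. Define
\[
b(X)=\big((X-2)(3-X)\big)_+,\qquad\ell(X)=(X-3)_++\tfrac1{10}b(X),\qquad\tau(X)=\big(1-100(X-1)^2\big)_+,
\]
and, with $F=\ell+\epsilon\tau$,
\[
v(x)=-\frac{x_0}{k}\sum_{j=1}^kF(kx_j/x_0),
\]
extended continuously to $x_0=0$. Since $|F'|\le1$ and $|F-XF'|\le3$ almost everywhere, $v/3\in\Lip$. In the rest of the proof, expectations are conditional on state 0. The expected utility of a tree is then $-\frac1{2k}\sum_j\E F(X_j^{\rm end})$.

\emph{The unrestricted sender.} For each $j$ in turn, she uses the test $(j,X_j)$ while $X_j\in I$. The ratio moves by $\pm\eta$ or jumps to 3. Almost surely it reaches $0.9$, $1.1$ or $3$, where $F$ vanishes. Truncating this design shows that $v_\infty(\mu)=0$.

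\emph{One-step estimates.} Fix $j$ and write $X=X_j$. Let $\eta^2A_y\varphi(X)$ be the expected change of $\varphi(X)$ under the test $(j,y)$. The jump contributes $\varphi(3X/y)-\varphi(X)$ to $A_y\varphi(X)$. For smooth $\varphi$, the two small steps contribute
\begin{equation}\label{eq-small}
-(3-y)\frac Xy\varphi'(X)+\frac{1-\eta^2}2\Big(\frac Xy\Big)^2\varphi''(X),
\end{equation}
up to an error of at most $\frac\eta6(X/y)^3\sup|\varphi'''|$. Put $\varphi_y(X)=-r^2\cos((X-y)/r)$. We claim that $A_y\ell\ge0$ everywhere, and that for $X\in I$,
\begin{equation}\label{eq-three}
A_y\ell\ge\frac{|X-y|}{10},\qquad A_y\tau\ge-210,\qquad A_y\varphi_y\ge\frac14-\frac{|X-y|}r.
\end{equation}

Outside $(2,3)$, we have $A_y\ell\ge0$ because $X$ is a martingale, $(X-3)_+$ is convex, and $b$ is at its minimum. For $X\in(2,3)$, the term $(X-3)_+$ contributes at least $6/1.1-3>2$. The function $b$ is nonnegative and dominates the quadratic that defines it, with equality at $X$. So \eqref{eq-small} gives $A_yb\ge-\frac14-7-\frac{100}9>-19$, and $A_y\ell\ge0$ here too.

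Now let $X\in I$, so that $\frac9{11}\le X/y\le\frac{11}9$. For $t\ge2.45$ we have $\ell(t)\ge0.045|t-3|$. Hence $A_y\ell\ge\ell(3X/y)\ge|X-y|/10$. Comparing $\tau$ with its quadratic gives $A_y\tau\ge-1-52-150$. Finally, $\cos t\ge1-|t|$, and the coefficient of $\varphi''$ in \eqref{eq-small} lies in $[0.33,0.75]$. Thus
\[
A_y\varphi_y\ge-2r^2-3r+0.33-|X-y|/r-\eta/r,
\]
which proves \eqref{eq-three}.

\emph{The sender with $n$ trials.} Fix a tree with at most $n$ trials on every path. Let $n_j$ be the random number of trials whose test has index $j$. Let $T$ be the first time $X$ leaves $I$, or the final time if it never does. Among the steps taken before time $T$, let $N$ count those with index $j$, and let $\Lambda=\eta^2\E\sum|X-y|$, summed over the same steps. The bounds on $A_y\ell$ and $A_y\tau$ give
\[
\E\,\ell(X^{\rm end})\ge\Lambda/10,\qquad\E\,\tau(X^{\rm end})\ge\E\,\tau(X_T)\ge1-210\eta^2\E N.
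\]
Within one trial $y$ is fixed, so the increments of $\varphi_y(X)$ before time $T$ telescope to at most $2r^2$. The third bound in \eqref{eq-three} therefore gives
\[
\eta^2\E N/4-\Lambda/r\le2r^2\E n_j.
\]
Combining these inequalities,
\[
\E F(X^{\rm end})\ge\Lambda/10+\epsilon\big(1-1680r^2\E n_j-840\Lambda/r\big)=\epsilon\big(1-1680r^2\E n_j\big).
\]
Since $\sum_jn_j\le n$ and $r^2n/k\le10^{-4}$, the average of the right side over $j$ is at least $\epsilon/2$. Hence $w_n(\mu)\le-\epsilon/4$. Dividing $v$ by 3 and using $k\ge d/2$ finishes the proof.
\end{proof}

\section{Computation by parameterized certificates}

\citet{NST} suggest bounding $v_\infty$ by certificates from a parameterized family, and observe that finitely many parameters do not give the exact value. We show that one family approximates the value for all menus and all Lipschitz utilities at once.

\begin{theorem}\label{thm-alg}
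Fix $d$. Suppose we are given a finite menu of rational tests, a rational prior $\mu$, rationals $0<\epsilon\le L$, and an oracle that evaluates an $L$-Lipschitz $v$ at rational beliefs to any requested accuracy. In time polynomial in the input length and $L/\epsilon$, one can compute
\begin{enumerate}
\item a number within $\epsilon$ of $v_\infty(\mu)$;
\item lookup tables for a design that uses $O(dL^2/\epsilon^2)$ trials, terminates almost surely, and has expected utility at least $v_\infty(\mu)-\epsilon$.
\end{enumerate}
\end{theorem}

The degree of the polynomial depends on $d$. Ordinary dynamic programming on a grid does not give this result. A test may move the belief by far less than the mesh, and rounding errors may accumulate over exponentially many steps. We avoid both problems by constraining a smoothed function.

In this section and in Appendix \ref{app-lp}, constants in $O(\cdot)$ may depend on $d$. Let $1/\delta>2d$ be an integer, and let $\Gamma$ be the set of beliefs whose coordinates are multiples of $\delta^7$. Take the standard Freudenthal triangulation of $\Delta(\Omega)$ with vertex set $\Gamma$. Two points of one cell differ by at most $\delta^7$ in each coordinate. For $a\in\mathbb{R}^\Gamma$, let $u_a$ be the interpolation of $a$ that is affine on each cell. Let $K$ be $K_\sigma$ with every $\sigma_\omega=\delta$, and let $J=\sum_\omega J_\omega$. Given numbers $\tilde g(q)$ for $q\in\Gamma$, consider the linear program
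\begin{equation}\label{eq-lp}
\begin{aligned}
\text{minimize}\quad&u_a(\mu)\\
\text{subject to}\quad&a_q\ge\tilde g(q),\quad|a_q|\le2,\quad|a_q-a_{q'}|\le|q-q'|&&(q,q'\in\Gamma),\\
&P_\pi Ku_a(q)-Ku_a(q)\le dC_0\delta^5J(\pi,q)&&(q\in\Gamma,\ \pi\in\Pi).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem-lp}
Let $g\in\Lip$, and let $g_\infty$ be its utility supremum for the menu $\Pi$. If $|\tilde g-g|\le\alpha\le1$ on $\Gamma$, then the value of \eqref{eq-lp} is within $\alpha+O(\delta)$ of $g_\infty(\mu)$. For fixed $d$, a finite menu and rational data, the program can be written down and solved in time polynomial in the input length and $1/\delta$.
\end{lemma}

The proof is in Appendix \ref{app-lp}. Approximate values alone do not give a good design, since a small error could be repeated at every step. Theorem \ref{thm-upper} ensures that only a few choices of test have to be made.

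\begin{proof}[Proof of Theorem \ref{thm-alg}]
Normalize so that $v\in\Lip$, and rescale $\epsilon$ accordingly. Part 1 follows from Lemma \ref{lem-lp}.

For part 2, use Theorem \ref{thm-upper} to choose $n$ with $w_n\ge v_\infty-\epsilon/2$, and put $\beta=\epsilon/(14n)$. For $j=0,\ldots,n-1$, tabulate each $R_\pi w_j$ on $\Gamma$ by applying Lemma \ref{lem-lp} to the menu $\{\pi\}$ and the table for $w_j$. Then tabulate $w_{j+1}=\max_\pi R_\pi w_j$. Round all entries to multiples of $\delta$. Each level adds an error of $O(\delta)$. For a suitable $\delta$ of order $\beta/n$, reading the tables at a nearest grid point estimates all these functions within $\beta$ at every belief.

With $j+1$ trials left, the sender chooses the test $\pi$ with the largest estimate of $R_\pi w_j$ at the current belief $p$. Thus $R_\pi w_j(p)\ge w_{j+1}(p)-2\beta$. She repeats $\pi$ as long as the estimate of $R_\pi w_j$ exceeds that of $w_j$ by more than $3\beta$. While she continues, $R_\pi w_j-w_j>\beta$. So by Lemma \ref{lem-basic}, the value of $R_\pi w_j$ at the current belief is a bounded martingale during the trial.

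The trial ends almost surely. To see this, let $Q(\pi,p)=\sum_s\lambda_s\|p_s-p\|^2$. This is the expected increase of $\|p\|^2$, and it is continuous in $p$. If $\pi$ is repeated forever, the beliefs $p^{(t)}$ converge almost surely, and $\E\sum_tQ(\pi,p^{(t)})\le1$. Hence $Q$ vanishes at the limit. The test does not move that belief, so $R_\pi w_j=w_j$ there. By continuity, the difference eventually falls below $\beta$.

When the trial ends, $R_\pi w_j-w_j\le5\beta$. By optional stopping, the expectation of $w_j$ at that time is at least $w_{j+1}(p)-7\beta$. Over $n$ trials, the sender obtains at least $w_n(\mu)-7n\beta\ge v_\infty(\mu)-\epsilon$.
\end{proof}

\section{Implementation of optimal Bayesian persuasion}

Let $\hat v$ be the concave closure of $v$. It is the sender's value without restrictions, so $v_\infty\le\hat v$. We now determine the menus for which equality holds in every continuous problem. The question concerns the supremum, which need not be attained.

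Let $\bar p$ be the uniform belief, and let $H=\{y\in\mathbb{R}^\Omega:\sum_\omega y_\omega=0\}$. When a test is used, let $D\in H$ be the random change of the belief. For a unit vector $a\in H$, write $y_\perp=y-\langle y,a\rangle a$.

\begin{define}
The defect of $\Pi$ in direction $a$ is
\[
\operatorname{def}(a)\coloneqq\inf_\pi\frac{\E\big[\|D_\perp\|^2+\|D\|^3\big]}{\E\|D\|^2},
\]
where $\pi$ is used at $\bar p$ and ranges over the tests in $\Pi$ with $\E\|D\|^2>0$. An empty infimum is $+\infty$.
\end{define}

The defect is zero when some tests have almost all of their variance in very small movements that are almost parallel to $a$.

\begin{theorem}\label{thm-complete}
For every menu, the following statements are equivalent:
\begin{enumerate}
\item $v_\infty(\mu)=\hat v(\mu)$ for every continuous $v$ and every prior $\mu$.
\item $v_\infty(\bar p)=\hat v(\bar p)$ for every Lipschitz $v$.
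\item $\operatorname{def}(a)=0$ for every unit vector $a\in H$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) $\Rightarrow$ (2) is immediate.

\medskip\noindent
(2) $\Rightarrow$ (3): Suppose $\operatorname{def}(a)\ge2\beta$ for some $a$ and some $\beta\in(0,1)$. We construct a superharmonic utility that is not concave at $\bar p$.

We first pass from $\bar p$ to a nearby belief $p=z\circ\bar p$. Put $\zeta=\max_\omega|z_\omega-1|$. A signal with posterior $b$ at $\bar p$ has posterior $z\circ b/\langle z,b\rangle$ at $p$, and its probability is multiplied by $\langle z,b\rangle=1+O(\zeta)$. This map of $b$ sends $\bar p$ to $p$, and is within $O(\zeta)$ of the identity in the $C^1$ norm on the simplex. So $D$ changes by $O(\zeta)\|D\|$, and the ratio defining the defect changes by $O(\zeta)$, uniformly over tests. Consequently, for small enough $r>0$,
\begin{equation}\label{eq-defect}
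\E\big[\|D_\perp\|^2+\|D\|^3\big]\ge\beta\,\E\|D\|^2
\end{equation}
for every test in $\Pi$ at every belief within distance $18r$ of $\bar p$. We also take $r\le\beta/32$, and small enough that $\bar p\pm ra$ are beliefs.

Write $y=p-\bar p$, and define the convex functions $\psi(y)=(\|y\|-r)_+^2$ and $\Psi(y)=\|y_\perp\|^2+\psi(y)$. Let
\[
B=\psi(y+D)-\psi(y)-\langle\nabla\psi(y),D\rangle\ge0.
\]
The expected increase of $\Psi$ under a test is $\E[\|D_\perp\|^2+B]$. The Hessian of $\psi$ is at least the identity where $\|y\|\ge2r$, so
\[
B\ge\|D\|^2\int_0^1(1-t)\,\mathbb{I}\big[\|y+tD\|\ge2r\big]\,dt.
\]
If $\|D\|\ge16r$, the indicator vanishes on an interval of length at most $1/4$. If $\|D\|<16r$ and $\|y\|\ge18r$, it never vanishes. In both cases $B\ge\|D\|^2/4$.

Thus, when $\|y\|\ge18r$, the expected increase of $\Psi$ is at least $\E\|D\|^2/4$. When $\|y\|<18r$, the bound $\|D\|\le\sqrt2$ gives $\|D\|^3\le16r\|D\|^2+6B$. Then \eqref{eq-defect} shows that the expected increase is at least $\frac\beta{12}\E\|D\|^2$. The expected increase of $\|y\|^2$ is exactly $\E\|D\|^2$, so the Lipschitz function
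\[
v(p)=\tfrac\beta{12}\|y\|^2-\Psi(y)
\]
is superharmonic. Hence $v_\infty(\bar p)=v(\bar p)=0$. Splitting $\bar p$ into $\bar p\pm ra$ gives $\hat v(\bar p)\ge\beta r^2/12$, which contradicts (2).

\medskip\noindent
(3) $\Rightarrow$ (1): Let $g$ be superharmonic, bounded on beliefs, and twice continuously differentiable on the open orthant. Let $M$ be its Hessian at $\bar p$, and fix a unit vector $a\in H$. By Taylor's theorem and boundedness, for each $\alpha>0$ there is a $C'$ such that every test in $\Pi$ satisfies
\[
0\ge\E g(\bar p+D)-g(\bar p)\ge\big(\tfrac12a^\top Ma-\alpha\big)\E\|D\|^2-C'\,\E\big[\|D\|\|D_\perp\|+\|D\|^3\big].
\]
Divide by $\E\|D\|^2$, and take tests along which the ratio defining the defect tends to zero. The last term tends to zero by the Cauchy--Schwarz inequality. As $\alpha$ is arbitrary, $a^\top Ma\le0$. Homogeneity gives $M\bar p=0$, so $M$ is negative semidefinite. The same argument applies to $x\mapsto g(z\circ x)$ for every strictly positive $z$. Hence $g$ is concave on the open orthant.

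Now let $v\in\Lip$, and take $g=K_\sigma v_\infty$ with every $\sigma_\omega=\delta\le\frac12$. This function is superharmonic and continuous, and Appendix \ref{app-step} shows that it has the required smoothness. So it is concave. Letting $\delta\to0$ shows that $v_\infty$ is concave, and therefore $v_\infty=\hat v$. The claim for continuous $v$ follows by uniform approximation with Lipschitz functions.
\end{proof}

A \emph{garbling} of a test passes its signal through a stochastic matrix before publication, as in \citet{BE}. The \emph{rank} of $\pi$ is the dimension of the span of the vectors $\pi_s$. One might expect several tests of low rank to replace a test of full rank, provided that together they identify the state. They do not, if each outcome must be garbled separately.

\begin{coro}
Let $\Pi$ consist of all garblings of finitely many tests. Then $v_\infty=\hat v$ for every continuous $v$ if and only if one of these tests has rank $d$.
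\end{coro}
\begin{proof}
Suppose $\pi$ has rank $d$, and write a unit vector $a\in H$ as $\sum_sc_s\pi_s$. For small $t>0$, report $\pm$ with probability $(1\pm tc_s)/2$ after signal $s$. At $\bar p$ this garbling has $D=\pm ta/d$, so $\operatorname{def}(a)=0$.

If $\pi$ has rank less than $d$, its span contains $\bar p$ and meets $H$ in a proper subspace. This subspace contains $D$ for every garbling of $\pi$. If all the tests have rank less than $d$, choose $a$ outside these finitely many subspaces. Then $\|D_\perp\|\ge c\|D\|$ for a fixed $c>0$, so $\operatorname{def}(a)>0$.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem-step}}\label{app-step}
\begin{proof}
All constants in this proof are absolute. Let $A=\{\omega:p_\omega>0,\ \sigma_\omega\le\frac12\}$. The function $\varphi(h)=K_\sigma f((1+h)\circ p)$ depends only on the coordinates of $h$ in $A$. Put $\|h\|_\sigma^2=\sum_{\omega\in A}h_\omega^2/\sigma_\omega^2$.

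For $\omega\in A$ and $r\in[\frac12,\frac32]$, the variable $rZ_\omega$ has density
\[
k_{\omega,r}(y)=\frac{\kappa(t)}{r\sigma_\omega},\qquad t=\frac{y/r-1}{\sigma_\omega}.
\]
This density is twice continuously differentiable in $r$. Where it vanishes, so does its first derivative. Elsewhere its score is
\[
S_\omega=\partial_r\log k_{\omega,r}=-\frac1r\Big(1+\frac{(1+\sigma_\omega t)\kappa'(t)}{\sigma_\omega\kappa(t)}\Big).
\]
Since $\int(\kappa')^2/\kappa<\infty$, we have $\E S_\omega=0$ and $\E S_\omega^2=O(\sigma_\omega^{-2})$. The second derivative $\partial_r^2k_{\omega,r}$ is $O(\sigma_\omega^{-3})$, and is supported on an interval of length $2r\sigma_\omega$. So its $L^1$ norm is $O(\sigma_\omega^{-2})$.

If $|h_\omega|\le\frac12$ for all $\omega\in A$, then
\[
\varphi(h)=\int f(y\circ p)\prod_{\omega\in A}k_{\omega,1+h_\omega}(y_\omega)\,dy,
\]
where $y$ is zero outside $A$. On the support of the density, $|f(y\circ p)|\le\frac94c$. We may differentiate twice under the integral. In particular, $K_\sigma f$ is twice continuously differentiable on the open orthant when every $\sigma_\omega\le\frac12$.

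The scores are independent and have mean zero. So the first derivative of the product density in a direction $a$ has $L^1$ norm $\E|\sum_\omega a_\omega S_\omega|=O(\|a\|_\sigma)$. The second derivative has $L^1$ norm at most
\[
\E\Big(\sum_\omega a_\omega S_\omega\Big)^2+\sum_\omega a_\omega^2\,\E S_\omega^2+\sum_\omega a_\omega^2\int|\partial_r^2k_{\omega,r}|=O(\|a\|_\sigma^2).
\]
Hence $|\partial_a\varphi|=O(c\|a\|_\sigma)$ and $|\partial_a^2\varphi|=O(c\|a\|_\sigma^2)$ on this cube.

Consider the remainder $\rho_s=\varphi(h_s)-\varphi(0)-\langle\nabla\varphi(0),h_s\rangle$. If $\|h_s\|_\sigma\le1$, the segment from 0 to $h_s$ lies in the cube, and $|\rho_s|=O(c\|h_s\|_\sigma^2)$. If $\|h_s\|_\sigma>1$, we use that $p_s$ and $p$ are beliefs and that $\E Z_\omega\le1$. This gives $|\varphi(h_s)|,|\varphi(0)|\le c$, and so $|\rho_s|=O(c\|h_s\|_\sigma)$. The function $t\mapsto\min\{t,\sqrt t\}$ is subadditive, so in both cases
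\[
|\rho_s|\le O(c)\sum_{\omega\in A}\min\Big\{\frac{h_s(\omega)^2}{\sigma_\omega^2},\frac{|h_s(\omega)|}{\sigma_\omega}\Big\}\le O(c)\sum_{\omega\in A}\frac{\min\{h_s(\omega)^2,|h_s(\omega)|\}}{\sigma_\omega^2}.
\]
Finally, $\sum_s\lambda_sh_s=0$ gives $P_\pi K_\sigma f(p)-K_\sigma f(p)=\sum_s\lambda_s\rho_s$.
\end{proof}

\section{Proof of Lemma \ref{lem-lp}}\label{app-lp}
\begin{proof}
\emph{Upper bound on the value.} Take $a_q=g_\infty(q)+\alpha$. The first line of constraints holds because $g_\infty\in\Lip$ and $g_\infty\ge g$. The function $u_a(x)$ differs from the superharmonic function $g_\infty(x)+\alpha|x|$ by at most $d\delta^7|x|$. Lemma \ref{lem-step} gives the second line. So the value is at most $g_\infty(\mu)+\alpha+d\delta^7$.

\emph{A certificate at thick beliefs.} Let $a$ be feasible. By the first line of constraints, $u_a$ and its extension are $O(1)$-Lipschitz. Call a belief $p$ \emph{thick} if all its nonzero coordinates are at least $\delta$. Given such a $p$, let $q$ be a vertex of the smallest cell that contains it. Then $q$ has the same support $A$, its nonzero coordinates are at least $\delta/2$, and $p=z\circ q$ with $|z_\omega-1|\le2\delta^6$ for all $\omega$.

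The function $f(x)=u_a(z\circ x)-u_a(x)$ satisfies $|f(x)|\le O(\delta^6)|x|$. The constraint at $q$ and Lemma \ref{lem-step} give, for every $\pi\in\Pi$,
\[
(P_\pi K-K)u_a(p)=(P_\pi K-K)u_a(q)+(P_\pi K-K)f(q)\le O(\delta^4)J(\pi,q).
\]
Let $M_s$ and $m_s$ be the largest and smallest values of $\pi_s$ on $A$, and put $Y=\sum_{s:M_s>0}(M_s-m_s)^2/M_s$. Then
\begin{align*}
J(\pi,q)&\le\sum_s\sum_{\omega\in A}\frac{(\pi_s(\omega)-\langle\pi_s,q\rangle)^2}{\langle\pi_s,q\rangle}\le\frac{2d}\delta Y,\\
Q(\pi,p)&=\sum_s\sum_{\omega\in A}p_\omega^2\,\frac{(\pi_s(\omega)-\langle\pi_s,p\rangle)^2}{\langle\pi_s,p\rangle}\ge\frac{\delta^2}2Y.
\end{align*}
Hence $(P_\pi K-K)u_a(p)\le C_2\delta\,Q(\pi,p)$, where $C_2$ depends only on $d$. Define $G(p)=Ku_a(p)-C_2\delta\|p\|^2$ on beliefs. Then $P_\pi G\le G$ at every thick belief. Moreover, $G$ is $O(1)$-Lipschitz, and on beliefs we have $|G-u_a|=O(\delta)$ and $g\le G+\alpha+O(\delta)$.

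\emph{Lower bound on the value.} Fix a tree. Attach vectors $x_\xi$ and $y_\xi$ to its nodes as follows. At the root, $x_\xi=\mu$. The vector $y_\xi$ is obtained from $x_\xi$ by setting to zero every coordinate smaller than $\delta|x_\xi|$. If $\xi$ uses the test $\pi$, its child for signal $s$ has $x=\pi_s\circ y_\xi$. Each $y_\xi$ is a nonnegative multiple of a thick belief, and $y_\xi\le x_\xi\le\pi_\xi\circ\mu$.

Along any path, a given state loses positive mass at most once. The loss at $\xi$ is at most $\delta$ times the probability of reaching $\xi$. The total mass deleted in the tree is therefore at most $d\delta$. This total equals $\sum_\xi|\pi_\xi\circ\mu-y_\xi|$, where here and below the sum is over leaves. So
\[
\sum_\xi g(\pi_\xi\circ\mu)\le\sum_\xi g(y_\xi)+d\delta\le\sum_\xi G(y_\xi)+\alpha+O(\delta)\le G(\mu)+\alpha+O(\delta).
\]
The last step holds because no test increases the sum of $G$, while deletions increase it by at most $O(1)$ times the deleted mass. Taking the supremum over trees gives $g_\infty(\mu)\le u_a(\mu)+\alpha+O(\delta)$.

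\emph{Running time.} The program has $O(\delta^{-7(d-1)})$ variables and polynomially many constraints. The numbers $J(\pi,q)$ are rational. For rational $x\ne0$, the cells of the face spanned by the support of $x$ cut the integration cube $[-1,1]^\Omega$ into polynomially many rational polytopes, which overlap in null sets. On each of them, the integrand defining $Ku_a(x)$ is a polynomial of bounded degree whose coefficients are linear in $a$. In fixed dimension, these polytopes can be triangulated and the integrals evaluated exactly in polynomial time. So \eqref{eq-lp} is a rational linear program of polynomial size.
\end{proof}

\end{document}
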